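# Robust stability and strong regularity of variational inequalities with pointwise constraints: equivalence without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variational inequalities over polyhedra in finite dimensions, the Lipschitz-like (Aubin) property of the solution map is equivalent to Robinson's strong regularity. Henrion, Mordukhovich and Nam asked whether this remains true in infinite dimensions. We study the question for constraints $(Cx)(\omega)\in Q$, where the linear operator $C$ maps a Banach space onto $L^p(\mu;\mathbb R^n)$, the measure $\mu$ is finite, $1<p\le\infty$, and $Q$ is a closed convex $C^2$-cone reducible set. We prove that strong regularity holds if and only if the solution map is Lipschitz-like and one explicit homogeneous linear system has only the trivial solution. No compactness, Fredholm, coercivity or symmetry assumption is made. In particular, a linear complementarity problem in $L^p$ over a pointed closed convex cone in $\mathbb R^n$, with an arbitrary bounded operator, is globally uniquely solvable whenever its solution map is Lipschitz-like around the origin. The proof replaces degree theory by a deformation of the cone of secants to the graph of the normal cone mapping. We also show that the last conclusion fails for the obstacle cone in $H_0^1(0,1)$.

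*Mathematics Subject Classification.* 49J53, 49J40, 49K40, 90C33.

*Key words and phrases.* Variational inequalities, Lipschitz-like property, strong regularity, normal cone mappings, Lebesgue spaces, complementarity problems.

## 1 Introduction

Many optimality and equilibrium conditions can be written as *generalized equations*
$$q\in f(x)+N(x;\Theta),\tag{1.1}$$
where $N(\cdot;\Theta)$ is the normal cone mapping of a convex set and $q$ is a perturbation. Two notions of robust stability are central for such systems. The *Lipschitz-like property* of the solution map can be characterized by generalized differentiation, but it allows several nearby solutions. *Strong regularity* [14] requires local uniqueness as well.

Dontchev and Rockafellar [4] proved that the two notions coincide when $\Theta\subset\mathbb R^n$ is polyhedral; see [8] for another proof and [6, 12] for global versions. The equivalence was extended to second-order cone and semidefinite programs at local minimizers in [2, 3], and then to all $C^2$-cone reducible sets by Ma and Sun [9]. Ouyang and Milzarek [13] gave a topological criterion for it in the case of definable prox-regular subdifferentials. All these results are finite-dimensional, and the last two rest on the Brouwer degree.

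Henrion, Mordukhovich and Nam [7, Remark 5.10] asked whether the equivalence holds in infinite dimensions. Taken literally it does not, as the backward shift on $\Theta=\ell^2$ shows. That example does not involve the constraints, however. It leaves open whether *constraints* can create multiple stable solutions when no degree is available, even in the linear complementarity problem over the nonnegative cone of $L^2$.

We answer this for pointwise constraints. Consider the system
$$q=f(x)+B\lambda,\qquad \lambda(\omega)\in N\big((Cx)(\omega);Q\big)\ \text{ for a.e. }\omega\in\Omega,\tag{1.2}$$
where $\Omega$ has finite measure, $1<p\le\infty$, the operator $C\colon X\to L^p(\mu;\mathbb R^n)$ is onto, $B$ is injective with closed range, $f$ is strictly differentiable, and the convex set $Q\subset\mathbb R^n$ is $C^2$-cone reducible. For $p=2$ and $B=C^*$ this is (1.1) with $\Theta=\{x\mid (Cx)(\omega)\in Q\text{ a.e.}\}$. When $\Omega$ is a single point, it covers the polyhedral systems of [7].

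Our main result, Theorem 4.2, states that (1.2) *is strongly regular if and only if its solution map is Lipschitz-like and its linearization is injective on one explicit subspace*. For polyhedral $Q$ this subspace is obtained by turning all active inequalities into equations. The derivative of $f$ may be any bounded operator. Thus the linear obstruction seen in the shift example is the only one.

The proof follows a hypothetical difference of two solutions. Its values are secants of the graph of $N(\cdot;Q)$. We deform the cone of these secants to a linear subspace, using only cones whose normals are, up to a common sign and a small error, normals to the graph. The Lipschitz-like property lets us carry a nonzero kernel element of the linearization along such a deformation.

Section 2 fixes the setting and collects preliminaries. Section 3 constructs the deformation and is entirely finite-dimensional. Section 4 proves the main theorem and its consequences. Section 5 gives the counterexample in $H_0^1(0,1)$ and concluding remarks.

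Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. For a convex cone $K$ we write $K^\circ$ for its polar and $\operatorname{lin}K:=K\cap(-K)$. Faces are nonempty. Limits of sets are in the Painlevé–Kuratowski sense.

## 2 Basic Definitions and Preliminaries

Write $L^p_n:=L^p(\mu;\mathbb R^n)$, and let $S(q)$ be the set of $x$ satisfying (1.2) with some $\lambda\in L^p_n$. Our standing assumptions are the following.

**(A1)** $(\Omega,\mu)$ is a complete finite measure space, $1<p\le\infty$, and $X,Y$ are Banach spaces. The bounded linear operator $C\colon X\to L^p_n$ is surjective, and the bounded linear operator $B\colon L^p_n\to Y$ is injective with closed range. The set $Q\subset\mathbb R^n$ is closed and convex.

**(A2)** The mapping $f\colon X\to Y$ is strictly differentiable at $\bar x\in S(\bar q)$ with derivative $A$, and $Q$ is $C^2$-cone reducible at every point of the essential range of $C\bar x$.

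Here $Q$ is *$C^2$-cone reducible* at $a$ if some local $C^2$ diffeomorphism $h$ with $h(a)=0$ maps $Q$ locally onto a closed convex cone $K$; see [1, Definition 3.135] and [9, Lemma 2.8]. Polyhedra, Euclidean balls, second-order cones and semidefinite cones have this property everywhere. Every closed convex cone has it at the origin.

The map $S$ is *Lipschitz-like* around $(\bar q,\bar x)$ if there are $\ell\ge0$ and a neighborhood $\mathcal V$ of $\bar x$ such that
$$S(q)\cap\mathcal V\subset S(q')+\ell\|q-q'\|\mathbb B\quad\text{for all }q,q'\text{ near }\bar q.$$
The system is *strongly regular* there if $S$ has a single-valued Lipschitz localization. For mappings with closed graph, neither property changes when $f$ is replaced by its linearization [5, Chapter 5]. The multivalued term in (1.2) has closed graph by (A1), so in the proofs we take $f=A$.

For a closed set $\Sigma\subset\mathbb R^d$, the *Fréchet normal cone* $\widehat N(w;\Sigma)$ consists of all $\nu$ with $\langle\nu,w'-w\rangle\le o(|w'-w|)$ for $w'\in\Sigma$. The *limiting normal cone* $N(w;\Sigma)$ is its outer limit at $w$. We also put
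$$\mathcal N(\Sigma):=\operatorname{cl}\bigcup_{w\in\Sigma}\widehat N(w;\Sigma).$$

**Lemma 2.1 (normals to limits and unions).** *Let $\Sigma=\operatorname{Limsup}\Sigma_k$ with closed sets $\Sigma_k$, and let $\nu\in N(w;\Sigma)$. Then, along a subsequence, there are $w_k\to w$ and $\nu_k\to\nu$ with $\nu_k\in\widehat N(w_k;\Sigma_k)$. Consequently $\mathcal N(\operatorname{cl}\bigcup_i\Sigma_i)\subset\operatorname{cl}\bigcup_i\mathcal N(\Sigma_i)$ for every family of closed sets.*

**Proof.** This is standard; cf. [15, Exercise 6.18]. Limiting normals are limits of proximal ones, so we may assume that $w$ is the unique nearest point of $\Sigma$ to $w+t\nu$ for some $t>0$. Pass to a subsequence with $\operatorname{dist}(w,\Sigma_k)\to0$. The nearest points $w_k\in\Sigma_k$ to $w+t\nu$ then converge to $w$, and we take $\nu_k:=\nu+(w-w_k)/t$. Finally, the closure of a union is the outer limit of a suitable sequence of its members. △

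Let $G=G_Q\subset\mathbb R^{2n}$ be the graph of $N(\cdot;Q)$, and let $T_a$ be the tangent cone to $Q$ at $a$. Define
$$\phi_t(u,v):=(u,tv),\qquad \mathcal J(u,v):=(v,u),\qquad \Lambda(V):=V\times V^\perp,$$
where $V\subset\mathbb R^n$ is a subspace. Then $\phi_tG=G$ for $t>0$, and $G_{K^\circ}=\mathcal JG_K$ for closed convex cones $K$. Attouch's theorem [15, Theorem 12.35] and Lemma 2.1 give
$$s\big(G-(a,0)\big)\to G_{T_a}\ \text{ as }s\to\infty,\qquad \mathcal N(G_{T_a})\subset N\big((a,0);G\big).\tag{2.1}$$

Applying (2.1) to $K^\circ$ at $b\in K^\circ$, we get $\mathcal N(G_{K\cap b^\perp})\subset\mathcal N(G_K)$. Every face $\Phi$ of $K$ is reached by finitely many passages to exposed faces, so $\mathcal N(G_\Phi)\subset\mathcal N(G_K)$. Computing Fréchet normals to $G_\Phi$ at the origin and at points of $\operatorname{ri}\Phi\times\{0\}$ yields
$$(\Phi^\circ\times\Phi)\cup(\Phi^\perp\times\operatorname{span}\Phi)\subset\mathcal N(G_K).\tag{2.2}$$

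The *secant cone* and the *paratingent cone* of $G$ are
$$\Delta:=\operatorname{cl}\,\mathbb R_+(G-G),\qquad P(z):=\big\{\lim s_k(z_k'-z_k)\ \big|\ s_k>0,\ z_k,z_k'\in G,\ z_k,z_k'\to z\big\}.$$
Both are symmetric. The cone $P(z)$ is the union of the sets $\operatorname{Limsup}s_k(G-z_k)$ with $s_k\to\infty$ and $z_k\to z$. Hence Lemma 2.1 gives
$$\pm\mathcal N(\Delta)\subset\mathcal N(G),\qquad \pm\mathcal N(P(z))\subset N(z;G).\tag{2.3}$$

Call a point of $G$ *smooth* if $G$ is a $C^1$ manifold near it. By Minty's parametrization this manifold has dimension $n$. Let $\mathcal L(z)$ be the set of limits of tangent spaces at smooth points converging to $z$. The mapping $\mathcal L$ has closed graph, and $L^\perp\subset N(z;G)$ for all $L\in\mathcal L(z)$.

Suppose that $Q$ is reducible at $a$, and let $(a,b)\in G$. The $C^1$ diffeomorphism
$$H(a',b'):=\big(h(a'),\nabla h(a')^{-\top}b'\big)\tag{2.4}$$
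maps $G$ locally onto $G_K$, and $H(a,b)=(0,\xi)$ for some $\xi\in K^\circ$. With $W:=\nabla^2\langle\xi,h\rangle(a)$, put
$$L(a,b):=\nabla H(a,b)^{-1}\Lambda(\operatorname{lin}K)=\big\{(u,v)\ \big|\ u\in\operatorname{lin}T_a,\ v-Wu\perp\operatorname{lin}T_a\big\}.\tag{2.5}$$
For polyhedral $Q$ we can take $W=0$.

If $b\in\operatorname{ri}N(a;Q)$, then $G_K$ coincides with $\Lambda(\operatorname{lin}K)$ near $(0,\xi)$. So $(a,b)$ is smooth, with tangent space $L(a,b)$. For general $b$, the space $L(a,b)$ is the limit of the tangent spaces at $(a,b+b_0/k)$, where $b_0\in\operatorname{ri}N(a;Q)$. Thus $L(a,b)$ does not depend on $h$ and belongs to $\mathcal L(a,b)$. Choosing $b_0$ measurably, we also see from [15, Theorem 14.26] that $L(z(\cdot))$ is measurable whenever $z(\cdot)$ is.

## 3 Deforming Secant Cones to Graphs of Normal Cone Mappings

In this section $Q\subset\mathbb R^n$ is any nonempty closed convex set, and $\Lambda_Q:=\Lambda(\operatorname{span}(Q-Q))$. For closed cones $D,D'\subset\mathbb R^{2n}$, not necessarily convex, define the *excess*
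$$e(D,D'):=\sup\{\operatorname{dist}(w,D')\mid w\in D\cap\mathbb B\}.$$
Its symmetrization is a metric. It induces set convergence and makes the space of closed cones compact.

**Definition 3.1 (chains of cones).** *Fix a closed cone $\mathcal N\subset\mathbb R^{2n}$. An $\varepsilon$-chain from $D$ to $D'$ relative to $\mathcal N$ is a sequence of closed cones $D=D_0,\dots,D_m=D'$, with $m\ge1$ and signs $\sigma_i\in\{-1,1\}$, such that*
$$e(D_{i-1},D_i)\le\varepsilon\quad\text{and}\quad e\big(\sigma_i\mathcal N(D_i),\mathcal N\big)\le\varepsilon\quad\text{for }i=1,\dots,m.$$
*We write $D\rightsquigarrow D'$ if such a chain exists for every $\varepsilon>0$. A closed cone $D$ is neutral if $\pm\mathcal N(D)\subset\mathcal N$.*

The relation $\rightsquigarrow$ is transitive. It persists when $D$ is decreased, when $\mathcal N$ is enlarged, and when both $D$ and $D'$ change sign. It is invariant under linear isomorphisms, with $\mathcal N$ transformed by the inverse transpose.

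Taking the union of every member of a chain with a fixed neutral cone gives a chain again. This implies the following *union rule*:

**(U)** If $L$ and all $D_i$ are neutral and $D_i\rightsquigarrow L$, then $\operatorname{cl}\bigcup_iD_i$ is neutral and $\operatorname{cl}\bigcup_iD_i\rightsquigarrow L$.

Indeed, neutrality follows from Lemma 2.1. By compactness, the closed union has excess at most $\varepsilon$ over a finite subunion, whose members we deform one after another.

We first deform two cones built from faces. For a closed convex cone $K$ put
$$M(K):=\operatorname{cl}\bigcup_{\Phi\text{ face of }K}\Phi\times(-\Phi^\circ),\qquad M'(K):=\mathcal JM(K^\circ).$$
The faces $K\cap b^\perp$, $\operatorname{lin}K$ and $K$, together with the corresponding faces of $K^\circ$, show that
$$\big(G_K-\{0\}\times K^\circ\big)\cup\Lambda(\operatorname{lin}K)\subset M(K),\qquad \big((-K)\times K^\circ\big)\cup\Lambda(\operatorname{span}K)\subset M'(K).\tag{3.1}$$

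**Lemma 3.2 (shrinking the face cones).** *Relative to $\mathcal N(G_K)$, the cones $M(K)$ and $M'(K)$ are neutral, and*
$$M(K)\rightsquigarrow\Lambda(\operatorname{lin}K),\qquad M'(K)\rightsquigarrow\Lambda(\operatorname{span}K).$$

**Proof.** By polarity it suffices to treat $M(K)$. Choose $\ell\in-\operatorname{ri}K^\circ$, scaled so that $\langle\ell,u\rangle\ge\operatorname{dist}(u,\operatorname{lin}K)$ on $K$. For $t\ge0$ and a face $\Phi$ define
$$M_t^\Phi:=\big\{(u,v)\ \big|\ u\in\Phi,\ v-t\langle\ell,u\rangle\ell\in-\Phi^\circ\big\},\qquad M_t:=\operatorname{cl}\bigcup_\Phi M_t^\Phi.$$
The cone $M_t$ is the image of $M_0=M(K)$ under a linear shear, so it depends continuously on $t$. Every $(u,v)\in M_t$ satisfies $v\perp\operatorname{lin}K$ and
$$t\operatorname{dist}(u,\operatorname{lin}K)^2\le\langle u,v\rangle\le|v|\operatorname{dist}(u,\operatorname{lin}K).$$
Hence $e(M_t,\Lambda(\operatorname{lin}K))\le1/t$. The limiting subspace is neutral by (2.2). It remains to show that $-\mathcal N(M_t)\subset\mathcal N(G_K)$, with both signs allowed for $t=0$.

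Let $(\alpha,\beta)$ be normal to $M_t^\Phi$ at a point with $u\in\operatorname{ri}\Phi$. Varying $v$ gives $-\beta\in\Phi$. Varying $u$ in $\operatorname{span}\Phi$, with $v-t\langle\ell,u\rangle\ell$ fixed, gives $\alpha+t\langle\ell,\beta\rangle\ell\in\Phi^\perp$. Since $\langle\ell,\beta\rangle\le0$ and $-\ell\in\Phi^\circ$, we obtain $-(\alpha,\beta)\in\Phi^\circ\times\Phi$. For $t=0$ we obtain $\pm(\alpha,\beta)\in\Phi^\perp\times\operatorname{span}\Phi$. These sets lie in $\mathcal N(G_K)$ by (2.2).

A point of $M_t^\Phi$ with $u\notin\operatorname{ri}\Phi$ belongs to $M_t^\Psi$ for a proper face $\Psi$ of $\Phi$. Induction on $\dim\Phi$ and Lemma 2.1 therefore give the required inclusions for $\operatorname{cl}\bigcup_{\Psi\subset\Phi}M_t^\Psi$. Take $\Phi=K$. △

Call $(a,b)\in G$ *good* if $b\in\operatorname{ri}N(a;Q)$ and there is $c>0$ such that
$$\operatorname{dist}\big(b',\operatorname{span}N(a;Q)\big)\le c|a'-a|\quad\text{for all }(a',b')\in G\text{ near }(a,b).\tag{3.2}$$
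The next lemma is a quantitative relative of the Straszewicz–Asplund theorems on exposed points [16]. A qualitative result of that type is used in [9, Lemma 3.1].

**Lemma 3.3 (density of good points).** *Good points are dense in $G$.*

**Proof.** Let $\sigma_Q$ be the support function of $Q$. For $a\in Q$ the function $g_a:=\sigma_Q-\langle a,\cdot\rangle$ is nonnegative, with zero set $N(a;Q)$. For $(a,b)\in G$, let $V(a,b)$ be the span of the smallest face of $N(a;Q)$ containing $b$.

Given a nonempty relatively open set $O\subset G$, choose $(a_0,b_0)\in O$ for which $V:=V(a_0,b_0)$ has minimal dimension. There is $\varrho>0$ with $b_0+\varrho(\mathbb B\cap V)\subset N(a_0;Q)$. Put $\psi(w):=g_{a_0}(b_0+w)$ for $w\in V^\perp$. The origin is an extreme point of the convex set $\{\psi=0\}$.

Fix a small $r>0$. The origin is not in the convex hull of the compact set $\{\psi=0,\ |w|=r\}$, so some $\ell\in V^\perp$ is positive on that set. By lower semicontinuity, after scaling $\ell$ so that in particular $|\ell|\le r$, we find $\tau\in(0,1)$ such that
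$$\psi(w)+\langle\ell,w\rangle-\tau|w|^2>0\quad\text{for }|w|=r.$$
The left-hand side vanishes at $0$. It therefore attains its minimum over $|w|\le r$ at an interior point $w_1$. With $a^*:=2\tau w_1-\ell$ we have $|a^*|\le3r$ and
$$\psi(w_1+w)\ge\psi(w_1)+\langle a^*,w\rangle+\tau|w|^2\quad\text{for small }w\in V^\perp.\tag{3.3}$$

Put $b_1:=b_0+w_1$. The chain rule of convex analysis applies because $b_0+\varrho(\mathbb B\cap V)\subset\operatorname{dom}\sigma_Q$. It gives $a_1\in\partial\sigma_Q(b_1)$ such that $a^*$ is the $V^\perp$-component of $a_1-a_0$. By monotonicity, $\langle a_1-a_0,w_1-v\rangle\ge0$ for all $v\in\varrho(\mathbb B\cap V)$. So the $V$-component of $a_1-a_0$ has norm at most $3r^2/\varrho$. Hence $(a_1,b_1)\in O$ when $r$ is small.

Inequality (3.3) says that $g_{a_1}(b_1+w)\ge\tau|w|^2$ for small $w\in V^\perp$. Thus $V_1:=V(a_1,b_1)$ meets $V^\perp$ only at $0$, and minimality gives $V_1\oplus V^\perp=\mathbb R^n$. Write a point near $b_1$ as $b'=b_1+v+w$ with $v\in V_1$ and $w\in V^\perp$. Since $g_{a_1}(b_1\pm v)=0$, convexity yields
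$$g_{a_1}(b')\ge2g_{a_1}(b_1+w/2)\ge\tfrac\tau2|w|^2.$$
Consequently $N(a_1;Q)$ coincides with $V_1$ near $b_1$. If moreover $(a',b')\in G$, the subgradient inequality gives
$$\tfrac\tau2|w|^2\le g_{a_1}(b')-g_{a_1}(b_1+v)\le\langle a'-a_1,w\rangle.$$
This proves (3.2) at $(a_1,b_1)$. △

For $U\subset Q$ and $z\in G$ define
$$G_U:=\{(a,b)\in G\mid a\in U\},\qquad D_U(z):=\operatorname{cl}\,\mathbb R_+(G_U-z),\qquad \mathcal N_U:=\operatorname{cl}\bigcup_{a\in U}\mathcal N(G_{T_a}).$$
Lemma 2.1 shows that $\mathcal N(D_Q(z))\subset\mathcal N(G)$.

**Lemma 3.4 (scaling down the normal component).** *Let $O\subset G_U$ be nonempty and relatively open in $G$. Assume that $M(T_a)\rightsquigarrow\Lambda_Q$ relative to $\mathcal N(G_{T_a})$ whenever $(a,b)\in O$. Then for every $\varepsilon>0$ there is a sequence*
$$\operatorname{cl}\bigcup_{z\in O}D_U(z),\quad E_1,\ \dots,\ E_m,\quad E$$
*in which each cone has excess at most $\varepsilon$ over the next, and such that:*

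**(i)** *each $E_i$ is a finite union of cones $D_U(a,tb)$ with $(a,b)\in O$ and $0<t\le1$;*

**(ii)** *relative to $\mathcal N_U$, the cone $E$ is neutral and $E\rightsquigarrow\Lambda_Q$.*

**Proof.** By Lemma 3.3 and compactness, the first cone has excess at most $\varepsilon$ over $\bigcup_{z\in\Gamma}D_U(z)$ for a finite set $\Gamma\subset O$ of good points. Put
$$E:=\operatorname{cl}\bigcup_{a\in U}M'(T_a)\ \cup\bigcup_{(a,b)\in\Gamma}M(T_a).$$
Assertion (ii) follows from Lemma 3.2, the assumption, and (U).

The cone $D_U(a,tb)=\phi_tD_U(a,b)$ depends continuously on $t>0$. It is therefore enough to prove that its outer limit as $t\downarrow0$ lies in $E$ for each $(a,b)\in\Gamma$. Let
$$(u,v)=\lim s_k(a_k-a,\ b_k-t_kb),\qquad (a_k,b_k)\in G_U,\quad t_k\downarrow0.$$
We may assume that $s_kt_k\to\gamma\in[0,\infty]$.

If $\gamma=0$, then $(u,v)$ is the limit of the points $s_k(a_k-a,b_k)\in(-T_{a_k})\times T_{a_k}^\circ$. These lie in $M'(T_{a_k})$ by (3.1).

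If $0<\gamma<\infty$, then $s_k\to\infty$, and (2.1) gives $(u,v+\gamma b)\in G_{T_a}$. Hence $(u,v)\in M(T_a)$ by (3.1).

If $\gamma=\infty$, then $(a_k,b_k/t_k)\to(a,b)$. By (3.2),
$$\operatorname{dist}\big(s_kb_k,\operatorname{span}N(a;Q)\big)\le ct_ks_k|a_k-a|\to0,$$
so $v\in\operatorname{span}N(a;Q)$. Monotonicity gives $\langle b-b'',u\rangle\ge0$ for all $b''\in N(a;Q)$. Since $b$ is a relative interior point, $u\perp N(a;Q)$. Thus $(u,v)\in\Lambda(\operatorname{lin}T_a)\subset M(T_a)$. △

The next lemma shows that the assumption of Lemma 3.4 always holds.

**Lemma 3.5 (reaching the opposite subspace).** *For every closed convex cone $K$, relative to $\mathcal N(G_K)$,*
$$M(K)\rightsquigarrow\Lambda(\operatorname{span}K),\qquad M'(K)\rightsquigarrow\Lambda(\operatorname{lin}K).$$

**Proof.** By polarity and Lemma 3.2, it suffices to prove $\Lambda(\operatorname{lin}K)\rightsquigarrow\Lambda(\operatorname{span}K)$. We use induction on the codimension of $\operatorname{lin}K$. There is nothing to prove if $K$ is a subspace.

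Otherwise put $Q=U=K$ and $O:=\{(a,b)\in G_K\mid a\notin\operatorname{lin}K\}$. For $(a,b)\in O$, the cone $T_a$ has the same span as $K$ and a larger lineality space. So Lemma 3.4 applies by the induction hypothesis. We claim that
$$\Lambda(\operatorname{lin}K)\subset\big(-M'(K)\big)\cup\operatorname{cl}\bigcup_{z\in O}D_K(z).\tag{3.4}$$

Let $u\in\operatorname{lin}K$ and $v\in\operatorname{span}K^\circ$. If $-v\in K^\circ$, then $(u,v)\in-M'(K)$ by (3.1). If not, take $b'\in\operatorname{ri}K^\circ$. For some $s>0$ the point $b:=b'-sv$ lies on the relative boundary of $K^\circ$, and
$$s(u,v)=(su,b')-(0,b),\qquad (su,b')\in G_K.$$
Approximate $b$ by points $y\in\operatorname{span}K^\circ\setminus K^\circ$. The pairs $(\Pi_Ky,\ y-\Pi_Ky)$, where $\Pi_K$ is the projection onto $K$, belong to $O$ and converge to $(0,b)$. This proves (3.4).

Now adjoin the neutral cone $-M'(K)$ to every member of the sequence from Lemma 3.4. We obtain an $\varepsilon$-chain from $\Lambda(\operatorname{lin}K)$ to $(-M'(K))\cup E$. Lemma 3.2 and (U) continue it to $\Lambda(\operatorname{span}K)$. △

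We can now prove the geometric result on which the paper rests.

**Theorem 3.6 (deformation of secants to a tangent space).** *Let $z=(a,b)\in G$ and $L\in\mathcal L(z)$.*

**(i)** *We have $\Delta\rightsquigarrow L$ relative to $\mathcal N(G)$.*

**(ii)** *If $Q$ is $C^2$-cone reducible at $a$, then $P(z)\rightsquigarrow L$ relative to $N(z;G)$.*

**Proof.** We first connect $\Lambda_Q$ to $L$. Smooth points form a relatively open set, on which the tangent space is continuous. By Lemma 3.3 there is a smooth good point $(a',b')$, arbitrarily close to $z$, whose tangent space $L'$ is within $\varepsilon$ of $L$.

As in the last case of Lemma 3.4, every $(u,v)\in L'$ satisfies $u\perp N(a';Q)$ and $\operatorname{dist}(v,\operatorname{span}N(a';Q))\le c|u|$. Comparing dimensions, we get $\phi_tL'\to\Lambda(\operatorname{lin}T_{a'})$ as $t\downarrow0$. Note that $\phi_tL'$ is the tangent space to $G$ at $(a',tb')$. By (3.1) and Lemma 3.5,
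$$\Lambda_Q\subset M'(T_{a'})\rightsquigarrow\Lambda(\operatorname{lin}T_{a'}).$$
Following this by the path $\phi_tL'$, $0<t\le1$, we obtain an $\varepsilon$-chain
$$\text{from }\Lambda_Q\text{ to }L\ \text{ relative to }\ N(z;G)\cup\operatorname{cl}\bigcup_{0\le t\le1}N\big((a',tb');G\big).\tag{3.5}$$

Lemma 3.4 with $U=Q$ and $O=G$ gives $\Delta\rightsquigarrow\Lambda_Q$ relative to $\mathcal N(G)$. Together with (3.5), this proves (i).

For (ii), the diffeomorphism $\mathcal JH$ from (2.4) maps $G$ near $z$ onto $G_{K^\circ}$ near $(\xi,0)$. Its derivative transforms $P$ and $\mathcal L$, and the inverse transpose transforms the limiting normal cone. It therefore suffices to prove (ii) at a point $z=(a,0)$, for an arbitrary closed convex set $Q$. For $0<\rho<1$ put
$$U_\rho:=Q\cap(a+\rho\mathbb B),\qquad O_\rho:=\{z'\in G\mid|z'-z|<\rho^2\}.$$

*Claim.* If $\rho$ is small, then each $D_{U_\rho}(z')$ with $z'\in O_\rho$ is within $\varepsilon$ of a closed cone $D$ satisfying $\mathcal N(D)\subset N(z;G)$.

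By compactness, it suffices to check this inclusion for $D=\lim D_{U_{\rho_k}}(z_k)$, where $\rho_k\downarrow0$ and $z_k\in O_{\rho_k}$. Whenever $s_k\rho_k\to\infty$ along a subsequence, the set $\operatorname{Limsup}s_k(G-z_k)$ along that subsequence is contained in $D$. Its normals lie in $N(z;G)$ by Lemma 2.1. By (2.1), the choice $s_k=\rho_k^{-3/2}$ produces the set $G_{T_a}$.

These sets cover $D$. Indeed, let $w=\lim s_k(z_k'-z_k)$ with $z_k'\in G_{U_{\rho_k}}$. If $s_k\rho_k$ is unbounded, then $w$ lies in one of them. Otherwise $w=\lim s_k(z_k'-z)$. This limit belongs to $G_{T_a}$ by (2.1) if $s_k$ is unbounded, and to $\{0\}\times N(a;Q)\subset G_{T_a}$ if $s_k$ is bounded. Lemma 2.1 now proves the claim.

Decrease $\rho$ so that, in addition, the closed union of the cones $N(z';G)$ with $|z'-z|\le\rho$ has excess at most $\varepsilon$ over $N(z;G)$. We have $P(z)\subset\operatorname{cl}\bigcup_{z'\in O_\rho}D_{U_\rho}(z')$. Apply Lemma 3.4 to $U_\rho$ and $O_\rho$, and replace the constituents of each $E_i$ by the cones from the claim. Continue from $E$ to $\Lambda_Q$, and then use (3.5) with $(a',b')\in O_\rho$. The result is a $3\varepsilon$-chain from $P(z)$ to $L$ relative to $N(z;G)$. △

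## 4 Strong Regularity of Variational Inequalities with Pointwise Constraints

We return to (1.2) under (A1) and (A2), normalizing $\mu(\Omega)=1$. Let $\bar\lambda$ be the unique multiplier of $\bar x$. On $Z:=X\times L^p_n$ define
$$F(x,\lambda):=Ax+B\lambda,\qquad R(x,\lambda):=(Cx,\lambda)\in L^p_{2n}.$$
Put $\bar\zeta:=(\bar x,\bar\lambda)$, $\bar z:=R\bar\zeta$, and $\mathbf G:=\{\zeta\mid R\zeta\in G\text{ a.e.}\}$. Since $R$ is onto, there is $\gamma>0$ such that every $w\in L^p_{2n}$ has a preimage of norm at most $\gamma\|w\|_p$.

Suppose that $S$ is Lipschitz-like around $(\bar q,\bar x)$. Since $B$ is bounded below, there are $\kappa,\delta>0$ with the following property. For every $G$-valued $z$ with $\|z-\bar z\|_p\le3\delta$, every $y\in Y$, and every sufficiently small $t>0$, there is $\xi_t\in Z$ such that
$$F\xi_t=y,\qquad\|\xi_t\|\le\kappa\|y\|,\qquad z+tR\xi_t\in G\ \text{ a.e.}\tag{4.1}$$

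For a measurable set $\Omega_0$ define
$$\mathcal N_\omega:=\begin{cases}\mathcal N(G),&\omega\in\Omega_0,\\ \operatorname{cl}\bigcup\{\widehat N(z;G)\mid z\in G,\ |z-\bar z(\omega)|<\delta\},&\omega\notin\Omega_0.\end{cases}$$
The next lemma transfers (4.1) from $G$ to all the cones that occur in chains. Its proof is an iteration of Lyusternik–Graves type.

**Lemma 4.1 (uniform correction).** *Let $S$ be Lipschitz-like around $(\bar q,\bar x)$. There are $\varepsilon_0,\tau,c>0$ such that the following holds. Let $\mu(\Omega_0)\le\tau$, with $\Omega_0$ null if $p=\infty$. Let $D(\omega)$ be a measurable field of closed cones such that, for one sign $\sigma$ independent of $\omega$,*
$$e\big(\sigma\mathcal N(D(\omega)),\mathcal N_\omega\big)\le\varepsilon_0\quad\text{a.e.}$$
*Then for every $\zeta\in Z$ there is $\zeta'\in Z$ with*
$$F\zeta'=F\zeta,\qquad R\zeta'\in D\ \text{ a.e.},\qquad\|\zeta'-\zeta\|\le c\,\|\operatorname{dist}(R\zeta,D)\|_p.$$

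**Proof.** Replacing $(D,\zeta)$ by $(-D,-\zeta)$ if necessary, assume $\sigma=1$. Put $r:=\min\{p,2\}>1$ and $\beta:=\kappa\gamma\|R\|\|F\|$. Choose first $s\in(0,1)$ and then $\varepsilon_0>0$ so that
$$\theta:=\big((1-s)^r+(s\beta)^r\big)^{1/r}+4\varepsilon_0<1.$$
By compactness, there are finitely many pairs $(z,\nu)$ with $\nu\in\widehat N(z;G)$ such that every vector in $\mathcal N(G)\cap\mathbb B$ is within $\varepsilon_0$ of one of these $\nu$. Let $\rho$ bound the corresponding $|z|$. If $p<\infty$, choose $\tau$ so that $\|(\rho+|\bar z|)1_{\Omega_0}\|_p\le\delta$ whenever $\mu(\Omega_0)\le\tau$.

Let $w(\omega)$ be a measurable nearest point of $D(\omega)$ to $R\zeta(\omega)$, and put $g:=R\zeta-w$. Then $g(\omega)\in\mathcal N(D(\omega))$. On $\{g\ne0\}$ we can select a measurable, countably valued pair $(z,\nu)$ with
$$\nu\in\widehat N(z;G),\qquad\big|\nu-g/|g|\big|\le2\varepsilon_0,$$
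such that $|z|\le\rho$ on $\Omega_0$ and $|z-\bar z|\le2\delta$ off $\Omega_0$. To do so, take the first suitable element of a sufficiently fine countable net of such pairs. For $p=\infty$ the relevant pairs form a bounded set, and we take the net finite. On $\{g=0\}$ put $z:=\bar z$. Then $\|z-\bar z\|_p\le3\delta$.

Choose $\xi_0$ with $R\xi_0=-g$ and $\|\xi_0\|\le\gamma\|g\|_p$. Apply (4.1) with $y=-F\xi_0$, so that $\|R\xi_t\|_p\le\beta\|g\|_p$. By the definition of Fréchet normals,
$$\langle g,R\xi_t\rangle\le3\varepsilon_0|g|\,|R\xi_t|\tag{4.2}$$
wherever $t|R\xi_t|$ is below a positive number that depends only on $(z(\omega),\nu(\omega))$. So the set where (4.2) fails has measure tending to zero as $t\downarrow0$. If $p=\infty$, it is null for small $t$. Fix $t$ so that the $L^p$ norm of $g$ on this set is at most $\varepsilon_0\|g\|_p$.

Let $g'$ be the pointwise projection of $g$ onto $\{\langle\cdot,R\xi_t\rangle\le0\}$. Then $|g'|\le|g|$, $\|g-g'\|_p\le4\varepsilon_0\|g\|_p$, and
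$$|(1-s)g'+sR\xi_t|^2\le(1-s)^2|g|^2+s^2|R\xi_t|^2.$$
Put $\zeta_1:=\zeta+s(\xi_0+\xi_t)$. We have $F\zeta_1=F\zeta$ and $R\zeta_1-w=(1-s)g+sR\xi_t$. The inequality $\|(\varphi^2+\psi^2)^{1/2}\|_p^r\le\|\varphi\|_p^r+\|\psi\|_p^r$ now gives
$$\|\operatorname{dist}(R\zeta_1,D)\|_p\le\theta\|g\|_p,\qquad\text{while}\qquad\|\zeta_1-\zeta\|\le\gamma(1+\kappa\|F\|)\|g\|_p.$$
Iterating, we obtain $\zeta'$ with $c=\gamma(1+\kappa\|F\|)/(1-\theta)$. △

Here is the main result of the paper.

**Theorem 4.2 (characterization of strong regularity).** *Assume (A1) and (A2). System (1.2) is strongly regular at $(\bar q,\bar x)$ if and only if $S$ is Lipschitz-like around $(\bar q,\bar x)$ and the kernel condition*
$$\Big[Ax+B\lambda=0,\quad\big((Cx)(\omega),\lambda(\omega)\big)\in L(\bar z(\omega))\ \text{ a.e.}\Big]\Longrightarrow x=0\tag{4.3}$$
*holds for $(x,\lambda)\in X\times L^p_n$, with the subspaces $L$ given by (2.5).*

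**Proof.** Condition (4.3) says that $F$ is injective on $\mathbf L:=\{\zeta\mid R\zeta\in L(\bar z)\text{ a.e.}\}$.

*Sufficiency.* Fix $\varepsilon\in(0,\varepsilon_0)$ with $c\varepsilon\|R\|<1$. For a field $D$ as in Lemma 4.1, that lemma gives the following implication:
$$\begin{gathered}\text{if }0\ne\zeta\in\ker F\text{ and }\operatorname{dist}(R\zeta,D)\le\varepsilon|R\zeta|\text{ a.e.},\\ \text{then there is }0\ne\zeta'\in\ker F\text{ with }R\zeta'\in D\text{ a.e.}\end{gathered}\tag{4.4}$$

Let $\Sigma\subset G$ be the essential range of $\bar z$. For $z\in\Sigma$ choose $r_z\in(0,\delta)$ so that, for all $z',z''\in G$ within $2r_z$ of $z$:

- $\operatorname{dist}(z'-z'',P(z))\le\varepsilon|z'-z''|$;
- every member of $\mathcal L(z')$ is within $\varepsilon/2$ of a member of $\mathcal L(z)$.

Choose $\rho$ with $\mu\{|\bar z|>\rho\}\le\tau/2$, this set being null if $p=\infty$. Cover $\Sigma\cap\rho\mathbb B$ by finitely many open balls with centers $z_j\in\Sigma$ and radii $r_{z_j}$, and let $r$ be the smallest radius.

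Suppose that there are distinct $\zeta_1,\zeta_2\in\mathbf G$, arbitrarily close to $\bar\zeta$, with $F\zeta_1=F\zeta_2$. If they are close enough, the set
$$\Omega_0:=\{|\bar z|>\rho\}\cup\{|R\zeta_1-\bar z|>r\}\cup\{|R\zeta_2-\bar z|>r\}$$
is admissible in Lemma 4.1. Partition $\Omega$, up to a null set, into finitely many measurable pieces on each of which $L(\bar z(\cdot))$ has oscillation at most $\varepsilon/2$. We arrange that each piece either lies in $\Omega_0$, or misses $\Omega_0$ and is mapped by $\bar z$ into one of the balls.

Theorem 3.6 provides an $\varepsilon$-chain for each piece. On a piece in $\Omega_0$, it starts at $\Delta$ and is relative to $\mathcal N(G)$. On a piece belonging to $z_j$, it starts at $P(z_j)$ and is relative to $N(z_j;G)\subset\mathcal N_\omega$. In both cases we choose it to end at a subspace within $\varepsilon$ of $L(\bar z(\omega))$ for all $\omega$ in the piece. The first and last members of these chains are neutral, by (2.3) and the inclusion $L^\perp\subset N(z;G)$ for $L\in\mathcal L(z)$.

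Apply (4.4) to $\zeta_1-\zeta_2$ and the field of initial cones. Then traverse the chains one piece at a time, applying (4.4) at every step. The cones on the other pieces are neutral, so the sign required by the current step is valid on all of $\Omega$. A last application with $D=L(\bar z)$ produces a nonzero element of $\mathbf L\cap\ker F$. This contradicts (4.3).

Hence $F$ is injective on $\mathbf G$ near $\bar\zeta$. The multiplier depends continuously on $(q,x)$, so $S$ has a localization with at most one value at each point. The Lipschitz-like property makes this localization nonempty-valued and Lipschitz near $\bar q$.

*Necessity.* Strong regularity implies the Lipschitz-like property. It also gives $c_1>0$ such that $\|\zeta_1-\zeta_2\|\le c_1\|F(\zeta_1-\zeta_2)\|$ for $\zeta_1,\zeta_2\in\mathbf G$ near $\bar\zeta$. Let $\zeta\in\mathbf L\cap\ker F$, put $w:=R\zeta$, and fix a small $\varepsilon>0$.

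Since $L(\bar z)\in\mathcal L(\bar z)$, we can select on $\{w\ne0\}$ a smooth point $z(\omega)$ and a unit tangent vector $d(\omega)$ at that point, with
$$|z-\bar z|\le\varepsilon,\qquad\big|d-w/|w|\big|\le\varepsilon.$$
As before, the selection is measurable and countably valued, and finitely valued if $p=\infty$. Elsewhere put $z:=\bar z$ and $d:=0$. Then $\|\operatorname{dist}(z+t|w|d,G)\|_p=o(t)$, by dominated convergence if $p<\infty$ and by uniform convergence if $p=\infty$.

For small $t$ we thus find a $G$-valued $z'$ with $\|z'-z-tw\|_p\le t\varepsilon(\|w\|_p+1)$. Choose $\zeta_1$ with $R\zeta_1=z$ and $\|\zeta_1-\bar\zeta\|\le\gamma\varepsilon$. Choose $\xi$ with $R\xi=z'-z-tw$ and $\|\xi\|\le\gamma\|R\xi\|_p$. Both $\zeta_1$ and $\zeta_1+t\zeta+\xi$ belong to $\mathbf G$ and are near $\bar\zeta$. Therefore
$$\|\zeta\|\le(1+c_1\|F\|)\,\gamma\varepsilon(\|w\|_p+1).$$
Letting $\varepsilon\downarrow0$ gives $\zeta=0$. △

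In several important situations the kernel condition does not have to be checked.

**Corollary 4.3 (equivalence of the two stability notions).** *Under (A1) and (A2), the Lipschitz-like property is equivalent to strong regularity in each of the following cases:*

**(a)** *$C$ is injective and the tangent cone to $Q$ at $(C\bar x)(\omega)$ is pointed for a.e. $\omega$.*

**(b)** *$p=2$, $Y=X^*$, $B=C^*$, and $A$ is symmetric.*

**(c)** *The restriction of $F$ to $\mathbf L$ is Fredholm of index zero. This holds, in particular, if $\dim X=\dim Y<\infty$.*

**Proof.** In case (a) we have $L(\bar z)=\{0\}\times\mathbb R^n$, so (4.3) is trivial. For the other cases, let $S$ be Lipschitz-like. Then $F$ is onto by (4.1), and Lemma 4.1 with $D=L(\bar z)$ gives $F(\mathbf L)=Y$. This settles (c); note that $\dim\mathbf L=\dim X$ when $X$ is finite-dimensional.

In case (b), take $(x,\lambda)\in\mathbf L\cap\ker F$ and any $(x',\lambda')\in\mathbf L$. The symmetry of $A$ and of $W$ in (2.5) gives
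$$\langle Ax'+C^*\lambda',x\rangle=\int_\Omega\big(\langle\lambda',Cx\rangle-\langle\lambda,Cx'\rangle\big)\,d\mu=0.$$
Since $F(\mathbf L)=X^*$, we get $x=0$. △

Case (b) covers stationary points of smooth optimization problems with these constraints. It requires neither local optimality nor a Legendre condition.

**Corollary 4.4 (complementarity problems with arbitrary operators).** *Let $\mu$ be $\sigma$-finite and $1<p\le\infty$. Let $K\subset\mathbb R^n$ be a pointed closed convex cone, and let $A$ be a bounded linear operator on $L^p_n$. Suppose that the solution map $q\mapsto x$ of*
$$x(\omega)\in K,\qquad(q-Ax)(\omega)\in K^\circ,\qquad\langle x(\omega),(q-Ax)(\omega)\rangle=0\quad\text{a.e.}$$
*is Lipschitz-like around $(0,0)$. Then it is single-valued and Lipschitz on all of $L^p_n$.*

**Proof.** Choose $m>0$ with $\int m\,d\mu=1$. Multiplication by $m^{-1/p}$ is an isometry onto $L^p(m\mu;\mathbb R^n)$ that preserves the cone conditions, so we may assume $\mu$ finite. Apply Corollary 4.3(a) with $B=C=I$, and use the homogeneity $S(tq)=tS(q)$ for $t>0$. △

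The last corollary answers the question of [7] in its original setting. The generating functionals need not be linearly independent.

**Corollary 4.5 (polyhedral variational inequalities).** *Let $X$ be a Banach space and $\Theta=\{x\mid\langle x_i^*,x\rangle\le0,\ i=1,\dots,m\}$. Let $f\colon X\to X^*$ be strictly differentiable, with derivative $A$, at a solution $\bar x$ of (1.1) for $q=\bar q$. Let $I$ be the set of active indices at $\bar x$. Then (1.1) is strongly regular at $(\bar q,\bar x)$ if and only if its solution map is Lipschitz-like there and*
$$\Big[\langle x_i^*,x\rangle=0\ \text{ for }i\in I,\quad Ax\in\operatorname{span}\{x_i^*\mid i\in I\}\Big]\Longrightarrow x=0.$$

**Proof.** Let $\Omega$ be one point. Let $C$ be the map $x\mapsto(\langle x_i^*,x\rangle)_i$ onto its range, and put $Q:=C\Theta$ and $B:=C^*$. Then (4.3) is the stated implication. △

## 5 Robust Stability without Uniqueness for the Obstacle Cone

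One might expect Corollary 4.4 to hold for every pointed cone in a Hilbert space, or at least for polyhedric cones. It fails for the cone of the obstacle problem, which is pointed and is polyhedric by [10]. In particular, surjectivity of $C$ in (A1) cannot be weakened to density of its range for (1.1).

We use the neighborhood coderivative criterion [11, Section 4.1]. Let $\mathcal F$ be a closed-graph mapping between Hilbert spaces. Suppose that there is $c>0$ such that $\|x^*\|\ge c\|u\|$ for all Fréchet normals $(x^*,-u)$ to the graph of $\mathcal F$. Then $\mathcal F^{-1}$ is Lipschitz-like around every point of its graph.

**Theorem 5.1 (a Lipschitz but multivalued solution map).** *Let $X=H_0^1(0,1)$ and $K=\{x\in X\mid x\ge0\}$. There is a bounded linear operator $A\colon X\to X^*$ such that $S:=(A+N(\cdot;K))^{-1}$ has nonempty values and is globally Lipschitz in the Hausdorff distance, while $S(0)$ contains a ray.*

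**Proof.** Use the inner product $\int x'y'$ to identify $X^*$ with $X$. For a closed dyadic interval $I\subset[0,1]$, let $s_I\ge0$ be the tent function on $I$ of norm one. These functions form an orthonormal basis of $X$. If $t_-,t_0,t_+$ are the left end, the midpoint and the right end of $I$, which we call its *nodes*, then
$$u_I:=\langle u,s_I\rangle=|I|^{-1/2}\big(2u(t_0)-u(t_-)-u(t_+)\big).\tag{5.1}$$

Call a dyadic interval $J\subset[0,1]$ a *satellite* of $I$ if $|J|=|I|/32$ and $J$ lies in the concentric interval $3I$. Each $I$ has at most $96$ satellites, and each $J$ is a satellite of at most three intervals. We can therefore assign to every such pair two dyadic subintervals $J_I^\pm\subset J$ of length $|J|/8$, all of them distinct. Define
$$Ts_I:=\sum_{J\text{ satellite of }I}\big(s_{J_I^+}-s_{J_I^-}\big),\qquad A:=T^*.$$
The images $Ts_I$ are orthogonal and uniformly bounded, so $T$ is bounded. They are all orthogonal to $s_{[0,1]}$. Hence $As_{[0,1]}=0$ and $\mathbb R_+s_{[0,1]}\subset S(0)$.

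A Fréchet normal to the graph of $A+N(\cdot;K)$ has the form $(Tu+\alpha,-u)$, where $(\alpha,-u)$ is a Fréchet normal to the graph of $N(\cdot;K)$ at some point $(x,y)$. The functional $-y$ is integration against a nonnegative measure $m$ on $(0,1)$ concentrated on $\{x=0\}$. Varying $y$ within $N(x;K)$, by scaling and by adding negative point masses, shows that $\int u\,dm=0$ and that $u\le0$ on $\{x=0\}$. Thus $u=0$ $m$-a.e.

Let $\mathcal I$ be the family of those $I$ that have a satellite on which $u$ has no zero. For each $I\in\mathcal I$ fix such a satellite $J$. Put $\varphi_I:=s_{J_I^-}$ if $u_I\ge0$, and $\varphi_I:=s_{J_I^+}$ otherwise. Then
$$\varphi:=\sum_{I\in\mathcal I}|u_I|\varphi_I\in K,\qquad\langle y,\varphi\rangle=0,\qquad\langle Tu,\varphi\rangle=-\|\varphi\|^2.$$
We have $y\in N(x+t\varphi;K)$ for all $t\ge0$, so $\langle\alpha,\varphi\rangle\le0$. It follows that
$$\|Tu+\alpha\|^2\ge\|\varphi\|^2=\sum_{I\in\mathcal I}u_I^2.\tag{5.2}$$

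It remains to estimate the other coefficients. Let $I\notin\mathcal I$, and let $t$ be a node of $I$ with $u(t)\ne0$. The component $U$ of $\{u\ne0\}$ containing $t$ has length $|U|\le|I|/16$, since otherwise it would contain a satellite of $I$. As $u$ vanishes at both ends of $U$,
$$u(t)^2\le\tfrac14|U|\int_U|u'|^2.$$
For a fixed $U$ and a fixed dyadic length $|I|\ge16|U|$, there are at most two pairs $(I,t)$ with $t\in U$ a node of $I$. The sum of $|U|/|I|$ over these lengths is at most $1/8$. By (5.1), $u_I^2\le6|I|^{-1}\sum_tu(t)^2$, and hence
$$\sum_{I\notin\mathcal I}u_I^2\le6\cdot2\cdot\tfrac14\cdot\tfrac18\sum_U\int_U|u'|^2\le\tfrac38\|u\|^2.$$
Together with (5.2), this gives $\|Tu+\alpha\|^2\ge\frac58\|u\|^2$. So $S$ is Lipschitz-like around $(0,0)$, and the global assertions follow by homogeneity. △

**Remark 5.2 (comparison with known results).** For $X=Y=\mathbb R^n$ and $B=C=I$, Corollary 4.3(c) is the theorem of Dontchev and Rockafellar [4] when $Q$ is polyhedral, and that of Ma and Sun [9] when $Q$ is $C^2$-cone reducible. In these cases only the proof is new. The reduction (2.4) to a point with zero normal component is taken from [9]. The subsequent argument there uses the Brouwer degree and a homological inverse mapping theorem, which are not available for arbitrary bounded operators. Likewise, Corollary 4.4 with $K=\mathbb R_+$ and a finite set $\Omega$ is the result of [12]; see also [6]. To our knowledge it is new for $\ell^2$ and for $L^2(0,1)$, even with $K=\mathbb R_+$.

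**Remark 5.3 (scope of the results).** The backward shift shows that the kernel condition (4.3) cannot be omitted. The three-dimensional example in [9, Section 5] shows that Corollary 4.3 fails without cone reducibility. The operator in Theorem 5.1 is nonlocal and noncoercive, so that theorem says nothing against the classical theory of elliptic obstacle problems. The proof of Lemma 4.1 uses $p>1$, and we do not know whether Theorem 4.2 holds for $p=1$.

## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] L. Chen, R. Chen, D. Sun and J. Zhu, *Aubin property and strong regularity are equivalent for nonlinear second-order cone programming*, SIAM J. Optim., 35 (2025).

[3] L. Chen, R. Chen, D. Sun and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, Math. Program. (2025).

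[4] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[6] M. S. Gowda and R. Sznajder, *On the Lipschitzian properties of polyhedral multifunctions*, Math. Program., 74 (1996), pp. 267–278.

[7] R. Henrion, B. S. Mordukhovich and N. M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, WIAS Preprint 1399, Berlin, 2009.

[8] A. D. Ioffe, *On variational inequalities over polyhedral sets*, Math. Program., 168 (2018), pp. 261–278.

[9] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194.

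[10] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[12] G. S. R. Murthy, T. Parthasarathy and M. Sabatini, *Lipschitzian Q-matrices are P-matrices*, Math. Program., 74 (1996), pp. 55–58.

[13] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

[14] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[15] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
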